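# How far the ordering of the largest claim amounts can fail beyond two policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_{\lambda_1},\ldots,X_{\lambda_n}$ be non-negative severities with copula $C$ and with survival functions that are decreasing and convex in $\lambda$. Let $Y_i=I_iX_{\lambda_i}$, where the occurrence indicators are independent of the severities and favour the heavier risks. For $n=2$, Nadeb, Torabi and Dolati showed that making the parameters more homogeneous stochastically decreases the largest claim amount in two settings: (a) independent indicators and a one-sided derivative condition on $C$; (b) LWSAI indicators and a Schur-concave $C$. Under the $n$-dimensional forms of these conditions, we show that the order can fail for every $n\ge3$, but only by an amount that does not grow with $n$. The survival function of the largest claim increases by at most its original value computed with comonotone severities, so it at most doubles. It also increases by at most $1/e$ times the range of the marginal survival functions. In setting (a), both coefficients, $1$ and $1/e$, are the best that hold for all $n$. In setting (b), the first is best possible and the second cannot be lowered below $1/4$.

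**Keywords:** Copula, Largest claim amount, Majorization, Schur-concavity, Sharp bound.

## 1 Introduction

Consider $n$ policies with continuous non-negative severities $X_{\lambda_1},\ldots,X_{\lambda_n}$, survival functions $\bar F(x;\lambda_i)$ and copula $C$. Let $I_i$ indicate that the $i$th policy produces a claim, the indicators being independent of the severities. The claim amounts are $Y_i=I_iX_{\lambda_i}$, and $Y_{n:n}$ is the largest of them. A second portfolio with the same copula and parameters $\lambda_i^*$ has largest claim amount $Y^*_{n:n}$. If $Y^*_{n:n}$ is stochastically smaller than $Y_{n:n}$, the net premiums of all covers that increase with the largest claim are ordered.

For independent risks, comparisons of this kind under majorization were obtained by Barmalzan et al. (2017) and Balakrishnan et al. (2018); Das (2026) allows a random number of claims. Sufficient conditions for dependent severities appear in Zhang et al. (2019), Torrado and Navarro (2021) and Panja et al. (2024).

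The closest work is Nadeb et al. (2018). Their Theorems 3.2 and 3.7 give the order for two policies in settings (a) and (b), and their Theorem 3.3 also lets the occurrence probabilities vary. For larger portfolios, they compare only componentwise ordered parameters and pointwise ordered copulas. The papers above seek conditions for an exact order. We know of no earlier bound, uniform in $n$, on its violation under the hypotheses of Nadeb et al.

Here we keep those hypotheses, in their $n$-dimensional form, and study
$$\Delta(x)=P(Y^*_{n:n}>x)-P(Y_{n:n}>x),\qquad x\ge0.$$
This difference can be positive as soon as $n\ge3$, and estimating it policy by policy gives a bound that grows linearly with $n$. We prove that, in both settings,
$$\Delta(x)\le\min\left\{P(Y^c_{n:n}>x),\ \frac{\bar F(x;\lambda_1)-\bar F(x;\lambda_n)}{e}\right\},\tag{1}$$
where $\lambda_1\le\cdots\le\lambda_n$ and $Y^c_{n:n}$ is the largest claim amount of the first portfolio when its severities are made comonotone. We then construct portfolios in setting (a) that approach each of the two terms.

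Section 2 collects the definitions and three lemmas. Section 3 contains the counterexample, the bounds and the extremal constructions.

## 2 The basic definitions and some prerequisites

Monotonicity is meant in the weak sense, and $\lambda$ ranges over an interval. We write $[n]=\{1,\ldots,n\}$, $\mathbf e_i$ for the $i$th unit vector, and $u_{1:n}\le\cdots\le u_{n:n}$ for the ordered components of $\boldsymbol u$.

**Definition 2.1.** For $\boldsymbol x,\boldsymbol y\in\mathbb R^n$, write

- (i) $\boldsymbol x\preceq_{\rm w}\boldsymbol y$ if $\sum_{i\ge k}x_{i:n}\le\sum_{i\ge k}y_{i:n}$ for every $k$;
- (ii) $\boldsymbol x\preceq^{\rm w}\boldsymbol y$ if $\sum_{i\le k}x_{i:n}\ge\sum_{i\le k}y_{i:n}$ for every $k$;
- (iii) $\boldsymbol x\preceq^{\rm m}\boldsymbol y$ if both relations hold.

**Lemma 2.1** (Marshall et al., 2011, Sections 2.B and 5.A). *Let $\phi$ act componentwise.*

- *(i) If $\boldsymbol x\preceq^{\rm m}\boldsymbol y$ and $\phi$ is convex, or if $\boldsymbol x\preceq^{\rm w}\boldsymbol y$ and $\phi$ is decreasing and convex, then $\phi(\boldsymbol x)\preceq_{\rm w}\phi(\boldsymbol y)$.*
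- *(ii) If $\boldsymbol x\preceq_{\rm w}\boldsymbol y$, then $\boldsymbol x\le\boldsymbol x'\preceq^{\rm m}\boldsymbol y$ for some $\boldsymbol x'$.*
- *(iii) $\boldsymbol x\preceq^{\rm m}\boldsymbol y$ if and only if $\boldsymbol x=Q\boldsymbol y$ for a doubly stochastic matrix $Q$.*

**Definition 2.2.** A copula $C$ satisfies the *transfer condition* if
$$C(\boldsymbol u-\delta\mathbf e_j+\delta\mathbf e_i)\le C(\boldsymbol u)\tag{T}$$
whenever $j<i$, $u_j\le u_i$, $\delta\ge0$ and both arguments lie in $[0,1]^n$.

For a continuously differentiable copula, (T) says that $\partial_jC\ge\partial_iC$ on $\{u_j\le u_i\}$. When $n=2$, this is condition (iii) of Theorem 3.2 in Nadeb et al. (2018). A copula is Schur-concave exactly when it is symmetric and satisfies (T). It is *positively lower orthant dependent* (PLOD) if $C(\boldsymbol u)\ge\prod_i u_i$.

Let $S=\{i:I_i=1\}$ be the set of policies with a claim, and put $p(A)=P(S=A)$.

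**Definition 2.3.** The occurrences are *LWSAI* if
$$p(A\cup\{j\})\ge p(A\cup\{i\})\qquad\text{for all }j<i\text{ and }A\subset[n]\setminus\{i,j\}.$$

This is the Bernoulli form of the property "weakly stochastic arrangement increasing through left tail probability" of Cai and Wei (2015), with the indices reversed. Independent indicators with probabilities $p_1\ge\cdots\ge p_n$ satisfy it.

Let $(1-V_1,\ldots,1-V_n)$ have distribution function $C$ and be independent of $S$. The function
$$\Phi(\boldsymbol z)=P(V_l\le z_l\text{ for some }l\in S),\qquad \boldsymbol z\in[0,1]^n,$$
is continuous and increasing. For $x\ge0$ and $a_l=\bar F(x;\lambda_l)$,
$$P(Y_{n:n}>x)=\Phi(\boldsymbol a),\qquad P(Y^c_{n:n}>x)=E\max_{l\in S}a_l\le\Phi(\boldsymbol a),\tag{2}$$
where an empty maximum is zero.

The next lemma bounds the effect of one transfer between two coordinates.

**Lemma 2.2.** *Suppose that $C$ satisfies* (T) *and the occurrences are LWSAI. Let $j<i$, $z_j\ge z_i$, $\delta>0$ and $\boldsymbol z'=\boldsymbol z+\delta\mathbf e_j-\delta\mathbf e_i\in[0,1]^n$. Then*
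$$\Phi(\boldsymbol z)-\Phi(\boldsymbol z')\le P\big(z_i-\delta<V_i\le z_i,\ V_j\le z_j,\ i\in S,\ j\notin S,\ V_l>z_l\ \ \forall\, l\in S\setminus\{i\}\big).$$

*Proof.* Put $B_i=\{z_i-\delta<V_i\le z_i\}$ and $B_j=\{z_j<V_j\le z_j+\delta\}$. For $A\subset[n]\setminus\{i,j\}$, let
$$E_A=\{V_l>z_l\ \forall\, l\in A\},\qquad \Omega_A=E_A\cap\{V_i>z_i-\delta,\ V_j>z_j\}.$$
Apply (T) with $u_l=1-z_l$ on $A\cup\{i,j\}$ and $u_l=1$ elsewhere. This gives
$$P(\Omega_A\setminus B_j)\le P(\Omega_A\setminus B_i).\tag{3}$$
Hence the outcome $S=A\cup\{i,j\}$ contributes at most zero to $\Phi(\boldsymbol z)-\Phi(\boldsymbol z')$. The outcome $S=A$ contributes zero. The outcomes $A\cup\{i\}$ and $A\cup\{j\}$ together contribute
$$p(A\cup\{i\})P(E_A\cap B_i)-p(A\cup\{j\})P(E_A\cap B_j).$$
By (3),
$$P(E_A\cap B_j)\ge P(\Omega_A\cap B_j)\ge P(\Omega_A\cap B_i)=P(E_A\cap B_i\cap\{V_j>z_j\}).$$
By the LWSAI property, the joint contribution is therefore at most $p(A\cup\{i\})P(E_A\cap B_i\cap\{V_j\le z_j\})$. Summing over $A$ proves the lemma. ∎

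For $H\subset[n]$ and $i\notin H$, define
$$\psi_i(H)=|H|\,P(i\in S,\ S\cap H=\emptyset).$$

**Lemma 2.3.** *Let the occurrences be LWSAI, and let every element of $H$ be smaller than every element of a non-empty set $R\subset[n]$. Then*

- *(i) $\psi_i(H)\le P(S\cap H\ne\emptyset)$ for $i\in R$;*
- *(ii) $\psi_i(H)\le1/e$ for $i\in R$, if the indicators are independent with $p_1\ge\cdots\ge p_n$;*
- *(iii) $\sum_{i\in R}\psi_i(H)\le(|H|+|R|)/e$.*

*Proof.* Write $m=|H|$ and $r=|R|$.

(i) Replacing $i$ by $j\in H$ gives $P(i\in S,\ S\cap H=\emptyset)\le P(S\cap H=\{j\})$. Sum over $j$.

(ii) We have $\psi_i(H)=mp_i\prod_{j\in H}(1-p_j)\le mp_ie^{-mp_i}\le1/e$.

(iii) Fix $1\le K\le r$ and let $P_k=P(|S\cap H|=k,\ |S\cap R|=K-k)$. Sum the LWSAI inequality over all ways of replacing an element of $S\cap R$ by an element of $H\setminus S$. For $0\le k<\min(m,K)$, this gives
$$(K-k)(m-k)P_k\le(k+1)(r-K+k+1)P_{k+1}.$$
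Thus $P_k\big/\big[\binom mk\binom r{K-k}\big]$ is increasing in $k$. By Vandermonde's identity,
$$P_0\le\frac{\binom rK}{\binom{m+r}K}\sum_kP_k\le e^{-Km/(m+r)}\,P(|S\cap(H\cup R)|=K).$$
Multiply by $mK$ and sum over $K$. The left side becomes $\sum_{i\in R}\psi_i(H)$, and $mKe^{-Km/(m+r)}\le(m+r)/e$. ∎

## 3 Main results

Throughout this section, we assume:

- **(A1)** $\bar F(x;\lambda)$ is decreasing and convex in $\lambda$ for each $x\ge0$;
- **(A2)** $\lambda_1\le\cdots\le\lambda_n$, $\lambda_1^*\le\cdots\le\lambda_n^*$ and $\boldsymbol\lambda^*\preceq^{\rm w}\boldsymbol\lambda$.

Except in Theorem 3.3, the two portfolios have the same occurrence law.

As noted by Nadeb et al. (2018), (A1) holds for the scale model $\bar F(\lambda x)$ with a decreasing density, the proportional hazard rate model $\bar F(x)^\lambda$, and the transmuted-G model $\bar F(x)(1-\lambda F(x))$. Several constructions below use the *uniform scale model* $\bar F(x;\lambda)=(1-\lambda x)_+$, in which $F(1;\lambda)=\lambda$ for $0<\lambda\le1$.

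We first show that the exact order stops at two policies.

**Example 3.1.** Let $n\ge3$, $\gamma(u)=\max(u,1/2)^{1/(n-1)}$ and
$$C(\boldsymbol u)=u_{1:n}\,\gamma(u_{2:n}).$$
This is a shock copula of the type studied by Mai et al. (2016). It is the distribution function of $U_i=\max\{Z_l:0\le l\le n,\ l\ne i\}$, $i\in[n]$, where the $Z_l$ are independent, $Z_0$ is uniform on $(0,1/2)$, and the others have distribution function $\gamma$ on $[0,1]$.

Since $\gamma(u)\ge u$, the copula is PLOD. Its partial derivatives in the ordered coordinates are $\gamma(u_{2:n})$, $u_{1:n}\gamma'(u_{2:n}),0,\ldots,0$. They form a decreasing sequence, so $C$ is Schur-concave.

Take the uniform scale model, independent indicators with $\boldsymbol p=(1,\frac12,\ldots,\frac12)$, and
$$\boldsymbol\lambda=(0.2,0.2,0.8,1,\ldots,1),\qquad\boldsymbol\lambda^*=(0.2,0.5,0.5,1,\ldots,1).$$
At $x=1$, the conditional distribution functions of the two largest claims differ only when $I_2=0$ and $I_3=1$. Hence
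$$\Delta(1)=\frac{\gamma(0.8)-\gamma(0.5)}{20}>0.$$

The first theorem bounds every such violation when the occurrences are independent.

**Theorem 3.1.** *In addition to* (A1) *and* (A2)*, suppose that*

- *(i) the indicators are independent, with $p_1\ge\cdots\ge p_n$;*
- *(ii) $C$ satisfies* (T).

*Then* (1) *holds for all $x\ge0$. In particular, $P(Y^*_{n:n}>x)\le2P(Y_{n:n}>x)$.*

*Proof.* **Step 1: reduction to a grid.** Put $a_l=\bar F(x;\lambda_l)$ and $b_l=\bar F(x;\lambda_l^*)$. Both vectors are decreasing, and $\boldsymbol b\preceq_{\rm w}\boldsymbol a$ by Lemma 2.1(i). By (2), it suffices to prove, for all such vectors in $[0,1]^n$, that
$$\Phi(\boldsymbol b)-\Phi(\boldsymbol a)\le\min\Big\{E\max_{l\in S}a_l,\ \frac{a_1-a_n}e\Big\}.$$
Since $\Phi$ is increasing, Lemma 2.1(ii) lets us assume $\boldsymbol b\preceq^{\rm m}\boldsymbol a$, with $\boldsymbol b$ still decreasing. Write $\boldsymbol b=Q\boldsymbol a$. Approximate $\boldsymbol a$ by rational decreasing vectors and $Q$ by rational doubly stochastic matrices, and sort the products. By continuity, we may assume that all $a_l$ and $b_l$ are multiples of some $\delta>0$.

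For $k\ge1$, define
$$D_k=\{j:b_j<k\delta\le a_j\},\qquad R_k=\{i:a_i<k\delta\le b_i\}.$$
In passing from $\boldsymbol b$ to $\boldsymbol a$, the coordinates in $D_k$ rise through the cell $J_k=((k-1)\delta,k\delta]$ and those in $R_k$ fall through it. At most one of the two sets is non-empty, because both vectors are decreasing. Majorization gives
$$\delta\sum_{k\le m}(|R_k|-|D_k|)=\sum_l\min(b_l,m\delta)-\sum_l\min(a_l,m\delta)\ge0,\tag{4}$$
with equality for large $m$. It also gives $a_n\le b_l\le a_1$ for all $l$, so
$$\delta\,\#\{k:D_k\ne\emptyset\}+\delta\,\#\{k:R_k\ne\emptyset\}\le a_1-a_n.\tag{5}$$

**Step 2: a random chain of transfers.** Chains of transfers are a classical tool in majorization. We need one that proceeds cell by cell and treats the indices in each cell alike.

Put each $D_k$ and each $R_k$ in an independent, uniformly random order. Start with $\boldsymbol z=\boldsymbol b$ and an empty stack, and do the following for $k=1,2,\ldots$:

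- For each $i\in R_k$ in turn, place $(i,k)$ on the stack.
- For each $j\in D_k$ in turn, remove the top entry $(i,\ell)$ and replace $\boldsymbol z$ by $\boldsymbol z+\delta\mathbf e_j-\delta\mathbf e_i$.

By (4), an entry is always available and the stack is empty at the end. The chain therefore ends at $\boldsymbol a$.

Consider one transfer. We have $\ell<k$ and $a_j\ge k\delta>\ell\delta>a_i$, so $j<i$. Consequently $b_i\le b_j<k\delta$, and all entries with index $i$ have already been placed on the stack. Those with a level above $\ell$ have already been removed. Just before the transfer, therefore,
$$z_i=\ell\delta\le(k-1)\delta=z_j,\qquad z_l\ge(k-1)\delta\quad(l\in D_k).$$
Let $H_k=\{l\in D_k:V_l\le(k-1)\delta\}$. By Lemma 2.2, the transfer lowers $\Phi$ by at most
$$P(V_i\in J_\ell,\ j\in H_k,\ i\in S,\ S\cap H_k=\emptyset).$$

The levels $(k,\ell)$ at a given position of the chain do not depend on the random orders, and the pair $(j,i)$ at that position is uniform on $D_k\times R_\ell$. Averaging over the orders and using the independence of $S$ and $\boldsymbol V$, we obtain
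$$\Phi(\boldsymbol b)-\Phi(\boldsymbol a)\le\sum_{\text{transfers}}\frac1{|D_k||R_\ell|}\sum_{i\in R_\ell}E\big[\mathbf 1\{V_i\in J_\ell\}\,\psi_i(H_k)\big].\tag{6}$$
In this sum, level $k$ occurs $|D_k|$ times and level $\ell$ occurs $|R_\ell|$ times. Every element of $D_k$ is smaller than every element of $R_\ell$, so Lemma 2.3 applies.

**Step 3: summation.** Since $P(V_i\in J_\ell)=\delta$, Lemma 2.3(i) bounds the right side of (6) by
$$\delta\sum_kP(S\cap D_k\ne\emptyset)\le\delta\sum_kP\Big(\max_{l\in S}a_l\ge k\delta\Big)=E\max_{l\in S}a_l.\tag{7}$$
Lemma 2.3(ii) bounds it by $\delta\,\#\{k:D_k\ne\emptyset\}/e$, which is at most $(a_1-a_n)/e$ by (5). This proves (1), and the factor $2$ follows from (2). ∎

The same bound holds for dependent occurrences if the copula is also symmetric.

**Theorem 3.2.** *In addition to* (A1) *and* (A2)*, suppose that*

- *(i) the occurrences are LWSAI;*
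- *(ii) $C$ is Schur-concave.*

*Then the conclusions of Theorem 3.1 hold.*

*Proof.* The derivations of (6) and (7) used only (T) and the LWSAI property, so they remain valid. By symmetry of $C$, the law of $(V_i,H_k)$ is the same for all $i\in R_\ell$. For any fixed $i_0\in R_\ell$, the inner sum in (6) thus equals
$$E\Big[\mathbf 1\{V_{i_0}\in J_\ell\}\sum_{i\in R_\ell}\psi_i(H_k)\Big].$$
By Lemma 2.3(iii), this is at most $\delta(|D_k|+|R_\ell|)/e$. Using (5),
$$\Phi(\boldsymbol b)-\Phi(\boldsymbol a)\le\frac\delta e\sum_{\text{transfers}}\Big(\frac1{|D_k|}+\frac1{|R_\ell|}\Big)\le\frac{a_1-a_n}e.\qquad∎$$

Next, we let the occurrence probabilities change as well.

**Theorem 3.3.** *In addition to* (A1) *and* (A2)*, suppose that*

- *(i) the portfolios have independent indicators with decreasing probability vectors $\boldsymbol p$ and $\boldsymbol p^*$, and $\boldsymbol p^*\preceq_{\rm w}\boldsymbol p$;*
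- *(ii) $C$ is Schur-concave.*

*Then the conclusions of Theorem 3.1 hold.*

By Lemma 2.1(i), the relation $\boldsymbol p^*\preceq_{\rm w}\boldsymbol p$ follows from the customary hypothesis $h(\boldsymbol p^*)\preceq^{\rm m}h(\boldsymbol p)$ with $h$ strictly increasing and concave.

*Proof.* We use the usual gradient argument for occurrence probabilities; compare Nadeb et al. (2018) and Zhang et al. (2019). Let $\chi_l=\mathbf 1\{V_l\le\bar F(x;\lambda^*_l)\}$ and $G(\boldsymbol q)=1-E\prod_l(1-q_l\chi_l)$. For $j<i$ and $W=\prod_{l\ne i,j}(1-q_l\chi_l)$,
$$\partial_jG-\partial_iG=E[W(\chi_j-\chi_i)]+(q_j-q_i)E[W\chi_i\chi_j].$$
The first term is non-negative by symmetry of $C$. Hence $\partial_1G\ge\cdots\ge\partial_nG\ge0$ on the segment from $\boldsymbol p^*$ to $\boldsymbol p$. Summation by parts gives $\sum_l(p_l-p^*_l)\partial_lG\ge0$ there, so $G(\boldsymbol p^*)\le G(\boldsymbol p)$. Now apply Theorem 3.1. ∎

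Under any of these theorems, integrating (1) compares stop-loss premiums. If $EX_{\lambda_1}<\infty$, then for every retention $t\ge0$ and every portfolio size,
$$E(Y^*_{n:n}-t)_+\le E(Y_{n:n}-t)_++\frac{E(X_{\lambda_1}-t)_+-E(X_{\lambda_n}-t)_+}{e}.$$

We turn to lower bounds. The next theorem shows that $1/e$ cannot be improved in Theorem 3.1. It applies separately to each of the gamma (shape at most one), Pareto and transmuted exponential families.

**Theorem 3.4.** *Fix a model satisfying* (A1)*. Suppose that there are pairs $(x,\lambda_0)$, with $\lambda_0$ an interior parameter, at which $\bar F(x;\lambda_0)$ is positive and arbitrarily small and $\partial\bar F/\partial\lambda$ exists and is negative. Then, for each $\varepsilon>0$, there are $n$, $x$ and two portfolios such that*

- *(i) the indicators are independent with a common probability;*
- *(ii) $C$ is PLOD and satisfies* (T)*;*
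- *(iii) every $\lambda_i^*$ equals the mean of $\lambda_1\le\cdots\le\lambda_n$;*
- *(iv) $\bar F(x;\lambda_1)>\bar F(x;\lambda_n)$ and $\Delta(x)\ge(e^{-1}-\varepsilon)\big[\bar F(x;\lambda_1)-\bar F(x;\lambda_n)\big]$.*

*Proof.* **Step 1: the copula.** Take integers $d,r\ge2$ and $\eta\in(0,1)$. Put $n=d+r$, $D=[d]$, $R=[n]\setminus D$ and $L=n/\eta$. Define four measures on $(0,\infty]^n$.

- $\mu_0$ is the sum, over pairs $k<l$, of the measures with density $1/(n-1)$ in $v>0$ on the rays where $v_k=v_l=v$ and all other coordinates are infinite.
- $\mu_1$ lives on the diagonal $v_1=\cdots=v_n=v$. Its density in $v$ is $1-1/L$ on $(0,L)$, zero on $(L,L+1)$ and one on $(L+1,\infty)$.
- $\mu_2$ is a probability measure. The coordinates in $D$ all equal one uniform variable on $(0,L)$. Independently, those in $R$ are independent and uniform on $(L,L+1)$.
- $\mu_3$ is defined like $\mu_2$, with $D$ and $R$ interchanged.

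Each margin of $\mu=\eta\mu_0+(1-\eta)(\mu_1+\mu_2+\mu_3)$ is Lebesgue measure on $(0,\infty)$. Put
$$g(\boldsymbol z)=\mu\{\boldsymbol v:v_l\le z_l\text{ for some }l\},$$
and define $g_0,\ldots,g_3$ in the same way from $\mu_0,\ldots,\mu_3$. For $c>0$, let
$$C(\boldsymbol u)=\exp\{-c\,g(-c^{-1}\log u_1,\ldots,-c^{-1}\log u_n)\}.$$
This is the standard max-infinitely divisible construction (Balkema and Resnick, 1977). If $W_l$ is the least $l$th coordinate in a Poisson process of intensity $c\mu$, the variables $e^{-cW_l}$ are uniform with joint distribution function $C$. Since $g(\boldsymbol z)\le\sum_lz_l$, the copula is PLOD.

**Step 2: the transfer condition.** Let $z_j\ge z_i$, and raise $z_j$ while lowering $z_i$, both at unit speed. We claim that $g$ does not decrease.

The function $g_0(\boldsymbol z)=(n-1)^{-1}\sum_{k<l}\max(z_k,z_l)$ increases at rate at least $1/(n-1)$. The function $g_1$ is an increasing function of $\max_lz_l$, so it does not decrease.

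While $z_i<L$, the sum $g_2+g_3$ decreases at rate at most $1/L$, which is the marginal density of $\mu_2+\mu_3$ on $(0,L)$. The increase of $\eta g_0$ covers this, because $\eta/(n-1)>1/L$.

While $z_i\ge L$, we have $g_2=1$ if $i$ or $j$ belongs to $D$. Otherwise, $1-g_2$ is a constant multiple of $(L+1-z_j)_+(L+1-z_i)_+$, which does not increase. The same argument applies to $g_3$, and the claim follows.

If $u_j\le u_i$, the move in (T) raises $-\log u_j$ by at least as much as it lowers $-\log u_i$. As $g$ is increasing, the claim implies (T).

**Step 3: the portfolios.** Choose $(x,\lambda_0)$ as in the statement. Fix $c$ by $cL=-\log F(x;\lambda_0)$, and let $\theta=d/n$. Give each policy occurrence probability $1/d$. For small $t>0$, take
$$\lambda_l=\lambda_0-t\ \ (l\in D),\qquad\lambda_l=\lambda_0\ \ (l\in R),\qquad\lambda_l^*=\lambda_0-\theta t\ \ (l\in[n]).$$
Put $z_l=-c^{-1}\log F(x;\lambda_l)$, and define $z_l^*$ likewise. Then $z_l=L$ on $R$ and $z_l=L+\tau$ on $D$, where $\tau\downarrow0$ as $t\downarrow0$. By differentiability, $z_l^*=L+\theta\tau+o(\tau)$.

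Write $\boldsymbol z_S$ for $\boldsymbol z$ with the coordinates outside $S$ set to zero. For small $\tau$, passing from $\boldsymbol z_S$ to $\boldsymbol z_S^*$ has the following effects:

- $g_0$ decreases by at most $\tau|S\cap D|$.
- $g_1$ does not change.
- $g_2$ changes only if $S\cap D=\emptyset$, and then increases by $\theta\tau|S|+o(\tau)$.
- $g_3$ changes only if $S\cap R=\emptyset$, and then decreases by at most $\tau|S|$.

Thus $g(\boldsymbol z_S^*)-g(\boldsymbol z_S)\ge\tau\xi(S)+o(\tau)$, where
$$\xi(S)=(1-\eta)|S|\big(\theta\,\mathbf 1\{S\cap D=\emptyset\}-\mathbf 1\{S\cap R=\emptyset\}\big)-\eta|S\cap D|.$$
We have $\Delta(x)=E[e^{-cg(\boldsymbol z_S)}-e^{-cg(\boldsymbol z_S^*)}]$ and $\bar F(x;\lambda_1)-\bar F(x;\lambda_n)=e^{-cL}(1-e^{-c\tau})$. With $\mathbf 1_S$ the indicator vector of $S$, it follows that
$$\liminf_{t\downarrow0}\frac{\Delta(x)}{\bar F(x;\lambda_1)-\bar F(x;\lambda_n)}\ge E\big[e^{cL-cg(L\mathbf 1_S)}\xi(S)\big].$$
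Here $0\le g(L\mathbf 1_S)\le nL$, and the choice of $(x,\lambda_0)$ makes $cL$ as small as we wish. The right side can therefore be made arbitrarily close to
$$E\xi(S)=(1-\eta)\Big[\frac rn\Big(1-\frac1d\Big)^d-\Big(1-\frac1d\Big)^r\Big]-\eta.$$
This tends to $1/e$ as $r\to\infty$, then $d\to\infty$ and $\eta\to0$. ∎

The copulas just constructed are not symmetric. The last theorem uses Schur-concave copulas, and shows that the first term of (1) is optimal in both settings.

**Theorem 3.5.** *Consider the uniform scale model at $x=1$, and let $\varepsilon>0$. Each of the following occurs for some $n$, some PLOD Schur-concave copula, and increasingly arranged vectors $\boldsymbol\lambda^*\preceq^{\rm m}\boldsymbol\lambda$:*

- *(i) the indicators are independent with a common probability, and $\Delta(1)>(1-\varepsilon)P(Y^c_{n:n}>1)$;*
- *(ii) the occurrences are LWSAI, $P(Y^*_{n:n}>1)>1-\varepsilon$ and $P(Y_{n:n}>1)<\frac34+\varepsilon$.*

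*In particular, the constants $1/e$ and $2$ in Theorem 3.2 cannot be replaced by numbers smaller than $1/4$ and $4/3$, respectively.*

*Proof.* Take $2\le N\le n$, $\theta=1/N$ and $0<\eta<\theta$. Put
$$\kappa(u)=u-(1-\eta)(u-1+\theta)_+,\qquad\Lambda=\kappa(1),$$
$$C(\boldsymbol u)=(1-\eta)(u_{1:n}-1+\theta)_++\Lambda\prod_{l=1}^n\frac{\kappa(u_l)}\Lambda.$$
This is the distribution function of a mixture. With probability $1-\Lambda$, all coordinates equal one uniform variable on $(1-\theta,1)$. With probability $\Lambda$, they are independent with distribution function $\kappa/\Lambda$. The margins are uniform, so $C$ is a copula.

The first term of $C$ is an increasing function of the minimum, and the second is symmetric and log-concave. Hence $C$ is Schur-concave. Concavity of $\kappa$ gives $\kappa(u)/\Lambda\ge u$, so
$$C(\boldsymbol u)\ge\big[(1-\eta)(u_{1:n}-1+\theta)_++\kappa(u_{1:n})\big]\prod_{l\ge2}u_{l:n}=\prod_lu_l.$$
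Thus $C$ is PLOD.

Let $\boldsymbol\lambda=(\eta,1-\eta,\ldots,1-\eta)$. Obtain $\boldsymbol\lambda^*$ by replacing the first $N$ entries by their mean, which is at most $1-\theta$. Since $\kappa(1-\eta)/\Lambda\le1-\eta^2$, every occurrence law satisfies
$$\begin{aligned}
P(Y_{n:n}\le1)&\ge(1-\eta)(\theta-\eta)P(1\notin S),\\
P(Y^*_{n:n}\le1)&\le\theta\,P(S\cap[N]=\emptyset)+E(1-\eta^2)^{|S|},\\
P(Y^c_{n:n}>1)&\le P(1\in S)+\eta.
\end{aligned}\tag{8}$$

(i) Take independent indicators with common probability $p\in(0,1)$. By (8),
$$\Delta(1)\ge(1-\eta)(\theta-\eta)(1-p)-\theta(1-p)^N-(1-p\eta^2)^n,$$
and $0<P(Y^c_{n:n}>1)\le p+\eta$. As $n\to\infty$ and then $\eta\to0$, the resulting lower bound on $\Delta(1)/P(Y^c_{n:n}>1)$ tends to
$$\frac{(1-p)-(1-p)^N}{Np}.$$
This tends to $1-1/N$ as $p\to0$, and $N$ is arbitrary.

(ii) Take $N=2$, and let $S$ be uniform on the $k$-element subsets of $[n]$ that meet $\{1,2\}$. This family is closed under replacing an element by a smaller absent one, so the occurrences are LWSAI. For fixed $k$,
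$$P(1\notin S)=\frac{\binom{n-2}{k-1}}{\binom{n-2}{k-1}+\binom{n-1}{k-1}}\longrightarrow\frac12\qquad(n\to\infty).$$
By (8), $P(Y^*_{n:n}\le1)\le(1-\eta^2)^k$ and $P(Y_{n:n}\le1)\ge(1-\eta)(\frac12-\eta)P(1\notin S)$. Choose $\eta$ small, then $k$ large, and then $n$ large. ∎

The final example shows that positive dependence cannot replace (T) in Theorem 3.1.

**Example 3.2.** Take the uniform scale model with $n=2m$ and all occurrence probabilities equal to one. Let the first $m$ severities be comonotone, and let the others be independent of them and of one another. The copula is PLOD. For $0<t<1/2$, set $\lambda_l=1-2t$ for $l\le m$, $\lambda_l=1$ for $l>m$, and $\lambda^*_l=1-t$ for all $l$. Then
$$P(Y_{n:n}>1)=2t,\qquad P(Y^*_{n:n}>1)=1-(1-t)^{m+1}.$$
So $\Delta(1)$ can approach one while the right side of (1) approaches zero.

## Conclusion

The two-policy comparisons in $\boldsymbol\lambda$ of Nadeb et al. (2018) do not extend as stochastic orders to any $n\ge3$. Under the $n$-dimensional forms of their hypotheses, they hold up to the error (1), whatever the size of the portfolio. For independent occurrences and copulas satisfying (T), neither coefficient in (1) can be reduced uniformly in $n$.

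Two constants remain undetermined for Schur-concave copulas with LWSAI occurrences. The best coefficient of the marginal range lies in $[1/4,1/e]$, and the best multiplicative factor lies in $[4/3,2]$.
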